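\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Binom}{Binom}
\DeclareMathOperator{\Bern}{Bern}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\begin{document}

\title{Better Counterfactuals for Truncated Poisson Sampling, and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ganesh's add-or-remove-1-of-$n$ guarantee for truncated Poisson sampling compares a run on $n$ examples with a hypothetical run on $n-1$ examples. By changing only the hypothetical run, we halve the sampling rate that is charged at doubled sensitivity, at every R\'enyi order $\alpha\ge 2$. In the central limit regime (fixed noise, vanishing sampling rate, many steps) we prove a lower bound against all possible hypothetical runs. For fixed-size batches the two bounds match: the same privacy budget covers four times as many steps, and no more. For large batches that are truncated with constant probability, they match up to a factor $4/3$ in the number of steps.
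\end{abstract}

\section{Introduction}

Training pipelines often need batches of bounded size, so DP-SGD is run with Poisson samples that are cut down to at most $B$ examples. Chua et al.\ \cite{CGK} add the chance of an overflow to $\delta$. Ganesh \cite{Gan} instead gives a dominating pair. With some probability $1-w$ it is a subsampled Gaussian mechanism with the usual rate $p$ and sensitivity $1$. With probability $w$ it has a rate $q\le p$ and sensitivity $2$. When $p=1$, every batch has size $B$ and this pair is attained by actual datasets (see also \cite{ZDW,LRKS,BEBP}). There seems to be nothing left to improve in that case.

However, the guarantee of \cite{Gan} compares only datasets of sizes $n$ and $n-1$, and a curator who holds $n$ examples never runs the algorithm on $n-1$. The output distribution at size $n-1$, which we call the \emph{counterfactual}, can be chosen freely. The tightness results above concern one particular choice. This note asks how much the best choice gains.

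\begin{itemize}
\item \textbf{A construction.} In a truncated batch, our counterfactual fills the place of the deleted example with another example \emph{multiplied by a random sign}. This replaces $q$ by $q/2$ in Ganesh's pair, for all parameters (Theorem~\ref{thm:ar}). The domination holds in a second-order sense, which is weaker than the usual one. It composes adaptively, covers all R\'enyi orders $\alpha\ge2$, and gives $(\eps,\delta)$ bounds from the privacy loss distribution (PLD).
\item \textbf{A lower bound.} In the central limit regime, no counterfactual does better when $p=1$, even one that is tailored to $\eps$ and correlated across steps. For large batches and $w$ tending to a constant in $(0,1)$, none improves the squared Gaussian DP parameter $\mu^2$ by more than a factor $4/3$. That factor becomes $1$ if each truncation is announced before the query is chosen (Theorem~\ref{thm:opt}).
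\item \textbf{Zero-out.} For the unmodified mechanism under the zero-out adjacency, we give a second-order dominating pair that is attained when $p=1$ (Theorem~\ref{thm:zo}). In the central limit regime with $p=1$, it improves the zero-out value of $\mu^2$ in \cite{Gan} by a factor that tends to $9$ as the noise grows.
\end{itemize}

\begin{table}[H]
\centering
\begin{tabular}{llccc}
\toprule
 & $\mu^2/\tau$ & $\sigma=1$ & $\sigma=2$ & $\sigma=4$\\
\midrule
Zero-out bound of \cite{Gan} & $e^{4u}-2e^{-2u}+e^u$ & 57.0 & 2.789 & 0.584\\
Add-remove bound of \cite{Gan} & $e^{4u}-1$ & 53.6 & 1.718 & 0.284\\
Zero-out, exact (Section~\ref{sec:zo}) & $e^{4u}-2e^{2u}+e^u$ & 42.5 & 0.705 & 0.082\\
Best counterfactual, exact (Theorem~\ref{thm:opt}) & $(e^{4u}-1)/4$ & 13.4 & 0.430 & 0.071\\
\midrule
Poisson sampling at rate $B/n$, no truncation & $e^u-1$ & 1.72 & 0.284 & 0.064\\
\bottomrule
\end{tabular}
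\caption{The limiting Gaussian DP parameter $\mu$ for $T$ steps with $p=1$, as $B/n\to0$ and $T(B/n)^2\to\tau$. Here $\sigma$ is the noise multiplier and $u=1/\sigma^2$.}
\label{tab}
\end{table}

Treating the counterfactual as a free choice is the idea behind the generalized removal DP of Erlingsson et al.\ \cite{EFM}, who use it to save a factor of two for local randomizers. We know of no earlier work that optimizes this choice for DP-SGD. The closest recent work on truncation is by Feldman, McMillan and Talwar \cite{FMT}. They add a random number of zero-valued dummies to each batch, which restores sensitivity $1$ at the cost of batch slots and of accounting for a noisy count. That changes the actual run, so our lower bound does not apply to it, and it may be preferable when slots can be spared. Our guarantee applies to the original sampler, including runs that have already finished.

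\section{Problem Statement}

Let $\Ball$ be the Euclidean unit ball, in any dimension. Fix $1\le B<n$, $p\in(0,1]$ and $\sigma>0$, and put $u=1/\sigma^2$. We write $N_\bv$ for $N(\bv,\sigma^2\mathbb{I})$ and for its density.

The mechanism $\M$ of \cite{Gan} takes a multiset of vectors in $\Ball$ and samples each one independently with probability $p$. If more than $B$ are sampled, it \emph{truncates} by keeping a uniformly random $B$ of them. It releases their sum plus $N_0$ noise. With $s\sim\Binom(n-1,p)$, let
\[
w=\Pr[s\ge B],\qquad w'=\Pr[\Binom(n,p)>B]\le w,\qquad
q=\frac{w'}{w}\cdot\frac Bn=p\cdot\E\Big[\frac{B}{s+1}\Bigm| s\ge B\Big]\le p .
\]
Both formulas for $q$ give the probability that an example is in the batch, given that at least $B$ others were sampled.

Datasets $D,D'$ are \textbf{add-or-remove-1-of-$m$} adjacent if $|D|=m$ and deleting one example from $D$ gives $D'$. They are \textbf{zero-out} adjacent if $|D|=n$ and replacing one vector of $D$ by $0$ gives $D'$. Let $H_a(P\|Q)=\sup_E\,(P(E)-aQ(E))$. Then $(\eps,\delta)$-DP means that $H_{e^\eps}\le\delta$, in both orders, for the outputs on adjacent datasets.

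A \emph{$T$-step algorithm} takes $n$ examples from an arbitrary domain. At each step it uses the earlier outputs to choose a query mapping examples into $\Ball$, and it applies $\M$ to the resulting vectors. It releases all $T$ outputs.

\begin{definition}
A \textbf{counterfactual} for a $T$-step algorithm assigns an arbitrary distribution over output sequences to each dataset of size $n-1$. Let $\delta^*(\eps)$ be the infimum of those $\delta$ for which every $T$-step algorithm has a counterfactual making it $(\eps,\delta)$-DP under the add-or-remove-1-of-$n$ adjacency.
\end{definition}

Every counterfactual certifies that the actual output is close to one that could be produced without the deleted example. Running $\M$ on the remaining examples is one counterfactual, and substituting a zero vector is another. So a lower bound on $\delta^*$ limits both add-remove and zero-out analyses.

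\subsection{Second-Order Dominating Pairs}

A dominating pair \cite{ZDW} bounds each $H_a$. We bound integrals of $H_a$ instead. For mutually absolutely continuous $P,Q$ and $c\ge0$, let
\[
H^{(2)}_c(P\|Q)=\E_Q\big(P/Q-c\big)_+^2=2\int_c^\infty H_a(P\|Q)\,da .
\]

\begin{definition}
$(P,Q)$ \textbf{second-order dominates} $(A,A')$ if, for all $c\ge0$, both $H^{(2)}_c(A\|A')$ and $H^{(2)}_c(A'\|A)$ are at most $H^{(2)}_c(P\|Q)$. It second-order dominates a mechanism if this holds for the outputs on all adjacent datasets.
\end{definition}

Comparison by the functions $(\cdot-c)_+^2$ is a standard tool for tail inequalities \cite{Pin,Ben}. We write $\bigoplus_r\lambda_r(P_r,Q_r)$ for the pair that draws $r$ with probability $\lambda_r$ and outputs $r$ together with a sample of $P_r$ or $Q_r$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Second-order domination is preserved when $(A,A')$ is post-processed. If $(P_r,Q_r)$ second-order dominates $(A_r,A_r')$ for each $r$, then $\bigoplus_r\lambda_r(P_r,Q_r)$ second-order dominates $(\sum_r\lambda_rA_r,\sum_r\lambda_rA'_r)$.
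\item[(b)] If $(P,Q)$ second-order dominates each of $T$ adaptively chosen steps, then $(P^{\otimes T},Q^{\otimes T})$ second-order dominates their composition.
\item[(c)] Suppose $(P,Q)$ second-order dominates $(A,A')$. For each $\alpha\ge2$, both R\'enyi divergences of order $\alpha$ between $A$ and $A'$ are at most $D_\alpha(P\|Q)$. For each $a>0$,
\begin{equation}\label{eq:convert}
\max\{H_a(A\|A'),H_a(A'\|A)\}\le\inf_{0\le c<a}\frac{H^{(2)}_c(P\|Q)}{4(a-c)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is data processing for the convex function $(\ell-c)_+^2$. For (b), use $(L_1L_2-c)_+^2=L_1^2(L_2-c/L_1)_+^2$. Conditioning on the past, we may replace the last step's likelihood ratio by an independent copy of $P/Q$ without decreasing the expectation. Condition on that copy and repeat for the earlier steps. For (c), order $2$ is the case $c=0$. For $\alpha>2$ we have $\ell^\alpha=\frac12\alpha(\alpha-1)(\alpha-2)\int_0^\infty(\ell-c)_+^2c^{\alpha-3}\,dc$. Finally, $4(a-c)(\ell-a)_+\le(\ell-c)_+^2$.
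\end{proof}

Let $\mathcal C$ be the set of smooth $\psi:\mathbb R\to\mathbb R$ whose second and third derivatives are bounded and nonnegative. For a function $h$ and a positive density $R$, let
\[
I_\psi(h,R)=\int R\,\psi(h/R).
\]
This is convex in $R$, since the integrand is the perspective of a convex function. We have $H_c^{(2)}(P\|Q)=I_\psi(P-Q,Q)$ for $\psi(v)=(1+v-c)_+^2$, and mollifying shows that this $\psi$ is a uniform limit of members of $\mathcal C$. So it suffices to compare $I_\psi$ for $\psi\in\mathcal C$. Note that $\mathcal C$ is closed under $\psi(\cdot)\mapsto\psi(\gamma\,\cdot)$ for $\gamma\ge0$.

\section{Our Analysis}

Let $G(\gamma,\Delta)=\big((1-\gamma)N_0+\gamma N_\Delta,\;N_0\big)$ be the one-dimensional subsampled Gaussian pair with rate $\gamma$ and sensitivity $\Delta$. In this notation, the add-remove pair of \cite{Gan} is $(1-w)\,G(p,1)\oplus w\,G(q,2)$.

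\subsection{Add-Remove Adjacency}

Algorithm~\ref{alg} is identical to $\M$ on datasets of size $n$, and its behavior at size $n-1$ is our counterfactual. We define it at smaller sizes too, which will let us keep the dataset size private.

\begin{algorithm}[H]
\caption{$\M^\pm$: truncated Poisson sampling with randomly signed substitutes}\label{alg}
\textbf{Parameters:} $n,p,B,\sigma$.\quad \textbf{Input:} a dataset $D$ of $m$ vectors in $\Ball$, where $B\le m\le n$.
\begin{algorithmic}[1]
\State Extend $D$ to $n$ positions with $n-m$ placeholders, and draw a batch $S$ of positions as $\M$ does.
\If{the sample was truncated}
\State Replace the placeholders in $S$ by distinct, uniformly random examples of $D$ outside $S$.
\State Multiply each of these substitutes by an independent uniform sign.
\Else
\State Replace the placeholders in $S$ by $0$.
\EndIf
\State \Return the sum of the batch plus $N_0$ noise.
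\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ar}
Under the add-or-remove-1-of-$n$ adjacency, $\M^\pm$ is second-order dominated by
\begin{equation}\label{eq:two}
(1-w)\,G(p,1)\;\oplus\;w\,G(q/2,\,2).
\end{equation}
For every $B<m\le n$, under the add-or-remove-1-of-$m$ adjacency it is second-order dominated by
\begin{equation}\label{eq:three}
(1-w)\,G(p,1)\;\oplus\;(w-w')\,G(0,0)\;\oplus\;w'\,G\big(\tfrac{B}{2m},\,2\big).
\end{equation}
\end{theorem}

The random sign works because of Thales' theorem: for unit vectors $\x$ and $\y$, the path from $\y$ to $\x$ to $-\y$ turns through a right angle. The three Gaussian likelihood ratios along this path are therefore three values of a single martingale. We first prove the martingale inequalities that we need.

\begin{lemma}\label{lem:mart}
Let $M_t=e^{W_t-t/2}$ for a standard Brownian motion $W$. Let $0\le t_1\le t_2$, $\theta_1,\theta_2\in\{\pm1\}$ and $\psi\in\mathcal C$. Then both of the following are at most $\E\psi(M_{t_2}-1)$:
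\[
\text{(i) }\ \E\psi\big(\theta_1(M_{t_1}-1)+\theta_2(M_{t_2}-M_{t_1})\big),\qquad
\text{(ii) }\ \E\psi\big((M_{t_1}-1)+(M_{t_2}/M_{t_1}-1)\big).
\]
\end{lemma}

\begin{proof}
(i) We use a value function, as in Burkholder's method for martingale transforms \cite{Bur}. For $y>0$ let $V(t,x,y)=\E\psi(x+y(M_{t_2-t}-1))$. Direct differentiation gives
\[
V_t+\tfrac12y^2(V_{xx}+2V_{xy}+V_{yy})=0,\qquad
V_{xy}=\E\big[(M_{t_2-t}-1)\,\psi''(x+y(M_{t_2-t}-1))\big].
\]
Here $V_{xy}\ge0$, because $\psi''$ is nondecreasing and $M_{t_2-t}-1$ has mean zero.

Let $\theta(t)$ equal $\theta_1$ before time $t_1$ and $\theta_2$ afterwards, and let $X_t=\int_0^t\theta\,dM$. By It\^o's formula, $V(t,X_t,M_t)$ has drift $(\theta(t)-1)M_t^2V_{xy}\le0$. Its stochastic integral part has mean zero, since the derivatives of $V$ grow polynomially and $M_t$ has all moments. Hence $\E\psi(X_{t_2})\le V(0,0,1)$, as claimed.

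(ii) The variables $\eta=M_{t_1}-1$ and $\eta'=M_{t_2}/M_{t_1}-1$ are independent with mean zero, and $M_{t_2}-1=\eta+\eta'+\eta\eta'$. By convexity,
\[
\E\psi(M_{t_2}-1)-\E\psi(\eta+\eta')\ge\E[\eta\eta'\psi'(\eta+\eta')]
=\E\big[\eta\eta'\big(\psi'(\eta+\eta')-\psi'(\eta)-\psi'(\eta')+\psi'(0)\big)\big].
\]
The inner difference equals $\int_0^\eta\int_0^{\eta'}\psi'''(v+v')\,dv'\,dv$, whose product with $\eta\eta'$ is nonnegative.
\end{proof}

\begin{lemma}\label{lem:thales}
Let $\x,\y\in\Ball$ and $\gamma\in[0,1]$.
\begin{enumerate}
\item[(a)] $G(\gamma/2,2)$ second-order dominates the pair $A=(1-\gamma)N_\y+\gamma N_\x$, \ $A'=(1-\gamma)N_\y+\frac\gamma2(N_\y+N_{-\y})$.
\item[(b)] $G(\gamma,1)$ second-order dominates the pair $(1-\gamma)N_0+\gamma N_\x$, \ $N_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Append a coordinate to $\x$ and $\y$ so that both become unit vectors. Deleting that coordinate from the output recovers the original pairs. So we may assume $\|\x\|=\|\y\|=1$.

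(a) Let $h=2N_\x-N_\y-N_{-\y}$, so that $A-A'=\frac\gamma2h$. For $G(\gamma/2,2)$, the likelihood ratio minus one is distributed as $\frac\gamma2(M_{4u}-1)$. After absorbing $\gamma/2$ into $\psi$, we must bound $I_\psi(h,A')$ and $I_\psi(-h,A)$ by $\E\psi(M_{4u}-1)$.

We use convexity in the reference density, as in \cite{WBK}. The density $A'$ is a mixture of $N_\y$ and $N_{-\y}$, the density $A$ is a mixture of $N_\y$ and $N_\x$, and $h$ is unchanged when $\y$ is negated. So it suffices to bound $I_\psi(\pm h,N_\y)$ and $I_\psi(-h,N_\x)$.

Put $\bv=\x-\y$ and $\bv'=-\y-\x$. These vectors are orthogonal, and $\|\bv\|^2+\|\bv'\|^2=4$. Let $t_1=u\|\bv\|^2$ and $t_2=4u$.
\begin{itemize}
\item Under $N_\y$, the ratios $N_\x/N_\y$ and $N_{-\y}/N_\y$ correspond to shifts by $\bv$ and $\bv+\bv'$. They are jointly distributed as $(M_{t_1},M_{t_2})$. Thus $h/N_\y$ is distributed as $(M_{t_1}-1)-(M_{t_2}-M_{t_1})$, and Lemma~\ref{lem:mart}(i) covers both signs.
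\item Under $N_\x$, the ratios $N_\y/N_\x$ and $N_{-\y}/N_\x$ correspond to shifts by $-\bv$ and $\bv'$. They are jointly distributed as $(M_{t_1},M_{t_2}/M_{t_1})$. So Lemma~\ref{lem:mart}(ii) applies to $-h/N_\x$.
\end{itemize}

(b) The forward direction is an equality. For the reverse direction, let $h=N_\x-N_0$ and use convexity in the same way. Under $N_\x$, the ratio $-h/N_\x$ is distributed as $M_u-1$. Under $N_0$, the ratio $-h/N_0$ is distributed as $-(M_u-1)$, which Lemma~\ref{lem:mart}(i) covers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
We adapt the coupling of \cite{Gan}. Let $D=D'\cup\{\x\}$ have size $m$. The extended datasets differ only in position $1$, which holds either $\x$ or a placeholder. Let $s_1$ indicate that position $1$ is sampled before truncation, and let $s$ count the other sampled positions. There are three cases.

\begin{itemize}
\item \textbf{$s<B$ (probability $1-w$).} Nothing is truncated. Given the other sampled positions, the outputs are a translate of the pair in Lemma~\ref{lem:thales}(b) with $\gamma=p$.
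\item \textbf{$s=B$ and $s_1=0$ (probability $w-w'$).} The two outputs have the same distribution.
\item \textbf{$s+s_1>B$ (probability $w'$).} Now $S$ is a uniform set of $B$ positions. Put them into $B$ slots in random order. Let $J$ be the set of slots that receive placeholders when the input is $D$. Given $J$, the final batch is a uniform ordered $B$-tuple of distinct examples of $D$, with random signs on $J$. The same description holds for $D'$, except that the slot of position $1$, if there is one, is added to $J$. Given $J$, each slot outside $J$ holds position $1$ with probability $1/m$.

We can therefore generate both batches as follows. Draw $J$, and draw signs $\theta_j$ that are uniform on $J$ and $+1$ elsewhere. Independently draw a uniform ordered tuple $(\y_1,\dots,\y_B)$ of distinct examples of $D'$, a uniform slot $i$, and $\beta\sim\Bern(B/m)$. Start from the batch $(\theta_j\y_j)_j$. If $\beta=1$, then for $D$ we replace $\y_i$ by $\x$, and for $D'$ we redraw $\theta_i$ uniformly.

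Condition on everything except $\beta$, the redrawn sign and the noise. The outputs are then a translate of the pair in Lemma~\ref{lem:thales}(a), with vectors $\theta_i\x$, $\theta_i\y_i$ and $\gamma=B/m$.
\end{itemize}

Lemma~\ref{lem:basic}(a) now gives \eqref{eq:three}. When $m=n$, the set $J$ is empty, and the batches in the second case are distributed as those in the third case with $\beta=0$. Merging the two cases gives a single case of probability $w$ in which $\Pr[\beta=1]=(w'/w)(B/n)=q$. This proves \eqref{eq:two}.
\end{proof}

For later use, we record the description of the size-$n$ run that appears in this proof and in \cite{Gan}:
\begin{itemize}
\item[$(\star)$] $\M(D'\cup\{\x\})$ is a mixture of translates of $(1-p)N_0+pN_\x$, with total weight $1-w$, and of translates of $(1-q)N_\y+qN_\x$ for $\y\in D'$, with total weight $w$. The weights and translations do not depend on $\x$.
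\end{itemize}

\mypar{Why second order} Theorem~\ref{thm:ar} is false for ordinary domination. Take $p=1$, $\|\x\|=1$ and all other vectors zero. The total variation distance is then $q(2\Phi(1/(2\sigma))-1)$. By strict concavity of $\Phi$ on $[0,\infty)$, this exceeds $\frac q2(2\Phi(1/\sigma)-1)$, the distance for $G(q/2,2)$.

\mypar{Privacy of $n$} A small change to the actual run gives DP under the unrestricted add-remove adjacency. First release $n=|D|+\zeta$, where the noise $\zeta\in\{0,\dots,K\}$ makes this release $(\eps_0,\delta_0)$-DP. Shifted and truncated geometric noise allows $K=O(\eps_0^{-1}\log(1/\delta_0))$ for $\eps_0\le1$. Stop if $n-K\le B$. Otherwise run $\M^\pm$ at each step, with parameters chosen so that \eqref{eq:three} at $m=n-K$ certifies $(\eps,\delta)$ for the composition.

Lowering the rate of $G$ is a post-processing, so this calibration covers all sizes consistent with $n$. Values of $n$ that are possible for only one of two adjacent datasets are already charged to $\delta_0$. The whole procedure is thus $(\eps+\eps_0,\delta+\delta_0)$-DP. In expectation, at most a $K/n$ fraction of the $B$ slots hold substitutes, and the substitutes have mean zero.

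\subsection{A Lower Bound for All Counterfactuals}

Fix $\sigma>0$ and $\tau>0$. We consider sequences of parameters $(n,p,B,T)$ of two kinds:
\begin{itemize}
\item[(I)] $p=1$. Here we set $\rho=B/n$ and $\omega=1$.
\item[(II)] $B\to\infty$ and $w\to\omega\in[0,1)$. Here we set $\rho=p$.
\end{itemize}
In both we assume $\rho\to0$ and $T\rho^2\to\tau$. This is the usual central limit scaling of DP-SGD \cite{DRS,BDLS}. Let $\log\Lambda_\mu\sim N(-\mu^2/2,\mu^2)$. The privacy curve of $\mu$-Gaussian DP is
\[
\delta_\mu(\eps)=\E(\Lambda_\mu-e^\eps)_+=\Phi(\mu/2-\eps/\mu)-e^\eps\Phi(-\mu/2-\eps/\mu),
\]
which is continuous and increasing in $\mu$.

\begin{theorem}\label{thm:opt}
Along any such sequence, fix $\eps\ge0$ and let
\begin{equation}\label{eq:mu}
\mu^2=\tau\Big[(1-\omega)(e^u-1)+\omega\cdot\frac{e^{4u}-1}{4}\Big].
\end{equation}
\begin{enumerate}
\item[(a)] If $\omega\in\{0,1\}$, then $\delta^*(\eps)\to\delta_\mu(\eps)$.
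\item[(b)] If $0<\omega<1$, then $\delta_{\sqrt3\mu/2}(\eps)\le\liminf\delta^*(\eps)\le\limsup\delta^*(\eps)\le\delta_\mu(\eps)$.
\item[(c)] Let $0<\omega<1$, and change the model so that each step announces whether its sample was truncated before its query is chosen. Then $\delta^*(\eps)\to\delta_\mu(\eps)$.
\end{enumerate}
All the upper bounds are achieved by $\M^\pm$.
\end{theorem}

The add-remove pair of \cite{Gan} gives \eqref{eq:mu} without the division by $4$.

We use the following form of Lyapunov's central limit theorem. Suppose $\xi_1,\dots,\xi_T>-1$ are independent with mean zero, $\sum_t\E\xi_t^2\to\nu^2>0$ and $\sum_t\E|\xi_t|^3\to0$. Then
\begin{equation}\label{eq:clt}
\textstyle\prod_t(1+\xi_t)\to\Lambda_\nu\quad\text{in distribution.}
\end{equation}
Indeed, $\sum_t\xi_t$ is asymptotically $N(0,\nu^2)$, while $\sum_t\xi_t^2\to\nu^2$ and $\sum_t|\xi_t|^3\to0$ in probability. Expanding the logarithm gives \eqref{eq:clt}.

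The first lemma shows that second-order domination loses nothing in this limit.

\begin{lemma}\label{lem:upper}
Suppose $(P,Q)$ second-order dominates each of $T$ adaptive steps. Suppose that under $Q$, the variable $\xi^*=P/Q-1$ satisfies $T\,\E(\xi^*)^2\to\nu^2>0$ and $T\,\E|\xi^*|^3\to0$. Then the composition is $(\eps,\delta_\nu(\eps)+o(1))$-DP, uniformly over the choice of steps.
\end{lemma}

\begin{proof}
Let $L=1+\xi=A/A'$ be the likelihood ratio of one step given the past, in either order, and take expectations under $A'$. The case $c=0$ of the domination gives $\E\xi^2\le\E(\xi^*)^2$. Integrating over $c\ge1$ gives $\E\xi_+^3\le\E|\xi^*|^3$. The opposite order gives $\E(1-L)_+^3\le\E_A(1/L-1)_+^3\le\E|\xi^*|^3$.

Let $f\ge(\cdot-e^\eps)_+$ be the convolution of $(\cdot-e^\eps)_+$ with a narrow, smooth, symmetric bump. Let $f_t(\ell)=\E f(\ell\prod_{j>t}(1+\xi_j^*))$, where the $\xi^*_j$ are independent copies of $\xi^*$. Each $f_t$ is convex with $0\le f_t'\le1$. Also $\ell^2f_t''(\ell)$ and $\ell^3|f_t'''(\ell)|$ are bounded by a constant depending only on $f$. Hence, for $\xi>-1$,
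\[
\big|f_t(\ell(1+\xi))-f_t(\ell)-\ell\xi f_t'(\ell)-\tfrac12\ell^2\xi^2f_t''(\ell)\big|\le C_f(1+\ell)|\xi|^3 .
\]
For $\xi\ge-1/2$ this is Taylor's theorem, and for $\xi<-1/2$ the left side is $O(1+\ell)$.

Now replace the steps by copies of $\xi^*$, from last to first. The linear terms vanish, the quadratic terms can only increase, and the likelihood ratio $\ell$ of the past has mean $1$. Therefore
\[
\textstyle\E f(\prod_t L_t)\le\E f(\prod_t(1+\xi_t^*))+6C_fT\,\E|\xi^*|^3 .
\]
Since $f(\ell)-\ell$ is bounded and continuous, \eqref{eq:clt} shows that the right side tends to $\E f(\Lambda_\nu)$. Let the width of the bump tend to zero.
\end{proof}

The second lemma handles arbitrary counterfactuals. As in tracing attacks \cite{DSS}, we draw the deleted example at random. An output produced without seeing that example cannot be correlated with it.

\begin{lemma}\label{lem:lower}
For each term of a sequence, let $(P_x)$ be a finite family of positive densities, let $x$ be random, and put $\bar P=\E_xP_x$. Let $\xi(x,z)=P_x(z)/\bar P(z)-1$, with $z\sim\bar P$ independent of $x$. Suppose $T\,\E\xi^2\to\nu^2>0$ and $T\,\E\xi^4\to0$. Then
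\[
\liminf\ \inf_Q\ \max_{x_1,\dots,x_T}H_{e^\eps}(P_{x_1}\otimes\dots\otimes P_{x_T}\,\|\,Q)\ge\delta_\nu(\eps),
\]
where $Q$ ranges over all distributions on sequences $(z_1,\dots,z_T)$.
\end{lemma}

\begin{proof}
Under $\bar P^{\otimes T}$, the sum $\sum_t\E_x\xi(x,z_t)^2$ has mean tending to $\nu^2$ and variance at most $T\,\E\xi^4\to0$. By Cauchy--Schwarz, $\sum_t\E_x|\xi(x,z_t)|^3$ has mean tending to $0$. So there are sets $\Omega$ with $\bar P^{\otimes T}(\Omega)\to1$ on which these sums converge uniformly to $\nu^2$ and $0$.

Let $X=(x_1,\dots,x_T)$ consist of independent copies of $x$, let $P_X=\bigotimes_tP_{x_t}$, and put $L(X,Z)=\prod_t(1+\xi(x_t,z_t))$. For fixed $Z=(z_1,\dots,z_T)$, the factors are independent with mean $1$. By \eqref{eq:clt}, the law of $L(X,Z)$ tends to that of $\Lambda_\nu$ for every sequence of choices $Z\in\Omega$, and hence uniformly over $\Omega$.

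Consider the test $E_X=\{Z\in\Omega:L(X,Z)>e^\eps\}$. For every $Q$,
\begin{align*}
\E_X\,Q(E_X)&=\int_\Omega\Pr\nolimits_X[L>e^\eps]\,dQ\le\Pr[\Lambda_\nu>e^\eps]+o(1),\\
\E_X\,P_X(E_X)&=\int_\Omega\big(1-\E_X[L\,\mathbf 1\{L\le e^\eps\}]\big)\,d\bar P^{\otimes T}\to\E[\Lambda_\nu\mathbf 1\{\Lambda_\nu>e^\eps\}].
\end{align*}
So some $X$ has $P_X(E_X)-e^\eps Q(E_X)\ge\delta_\nu(\eps)-o(1)$, with an error term that does not depend on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
If $0<\omega<1$, Chebyshev's inequality forces $(n-1)p=B+O(\sqrt B)$. Since $p\to0$, the variance of $s$ is $(1+o(1))B$. Hence in that case
\begin{equation}\label{eq:binom}
q\sim p\sim B/n,\qquad \max_k\Pr[s=k]=O(B^{-1/2}),\qquad w'\to\omega .
\end{equation}
In all cases, the probability $\bar\rho=(1-w)p+wq$ that a given example is in the batch satisfies $\bar\rho\sim\rho$.

\mypar{Upper bounds} For $G(\gamma,\Delta)$ we have $\E(\xi^*)^2=\gamma^2(e^{u\Delta^2}-1)$ and $\E|\xi^*|^3=O(\gamma^3)$. So Lemma~\ref{lem:upper} applies to \eqref{eq:two} with $\nu=\mu$, giving the upper bounds in (a) and (b).

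For (c), the announcement is constant within each of the three cases in the proof of Theorem~\ref{thm:ar}, and each case was bounded for arbitrary vectors. So \eqref{eq:three} remains valid with $m=n$. By \eqref{eq:binom} it gives the same $\mu$.

\mypar{Lower bounds} Let an example be a $T$-tuple of vectors, and let query $t$ read the $t$th vector. In $D'$, all these vectors equal one fixed $\y$. The extra example is $(\x_1,\dots,\x_T)$. The actual output is then $\bigotimes_tP_{\x_t}$, where $P_\x=\M(\{\y,\dots,\y,\x\})$. A counterfactual supplies a single $Q$ for all choices of the extra example, so we can use Lemma~\ref{lem:lower}.

By $(\star)$ and the joint convexity of $(h,R)\mapsto h^k/R^{k-1}$ for $k\in\{2,4\}$,
\[
\E\xi^k\le\rho^k\sup_{\x,\x',\y'\in\Ball}\int\frac{(N_\x-N_{\x'})^k}{N_{\y'}^{k-1}}\le(2\rho)^ke^{2k(k-1)u}.
\]
Thus $T\,\E\xi^4\to0$ and $T\,\E\xi^2$ is bounded. By passing to subsequences, it remains to bound $\liminf\E\xi^2/\rho^2$ from below. For a random vector $\bv$ with an independent copy $\bv'$, write
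\[
\mathcal V(\bv)=\E\int\frac{(N_\bv-\E N_\bv)^2}{N_0}=\E e^{u\|\bv\|^2}-\E e^{u\langle\bv,\bv'\rangle}.
\]
Let $\be_0,\dots,\be_d$ be orthonormal. We keep $d$ fixed along the sequence and let $d\to\infty$ afterwards.

\begin{itemize}
\item \textbf{Case $\omega=1$.} Take $\y=-\be_0$ and $\x=\pm\be_0$ uniformly. Up to a common translation, $P_\x=(1-\rho)N_0+\rho N_{\x+\be_0}$. By dominated convergence, $\E\xi^2/\rho^2\to\mathcal V(\x+\be_0)=(e^{4u}-1)/4$.

\item \textbf{Case $\omega=0$.} Take $\y=0$ and $\x$ uniform in $\{\be_1,\dots,\be_d\}$. Then $P_\x=(1-\bar\rho)N_0+\bar\rho N_\x$, and $\E\xi^2/\rho^2\to\mathcal V(\x)=(1-1/d)(e^u-1)$. This completes (a).

\item \textbf{Part (b).} Take $\y=-\be_0$. Let $\x=\be_0$ with probability $1/4$, and otherwise let $\x$ be uniform in $\{\be_1,\dots,\be_d\}$. Write $P_\x=(1-\bar\rho)A+\bar\rho\,C_\x$, where $A$ and $C_\x$ are the output laws given that $\x$ is out of and in the batch.

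Translate the output by $B\be_0$. By \eqref{eq:binom}, under either conditioning the event $s\ge B$ has probability $\omega+o(1)$, and the event $s<B-2B^{1/4}$ has probability $1-\omega+o(1)$. On the first event, the output has law $N_0$ under $A$ and $N_{\x+\be_0}$ under $C_\x$. On the second, its $\be_0$-coordinate before noise is at least $2B^{1/4}$.

Post-process $\z$ to $(2,\z)$ if $z_0\le B^{1/4}$, and to $(1,z_1,\dots,z_d)$ otherwise. The pair $(C_\x,A)$ then converges in total variation to
\[
(1-\omega)\,(N_{\x_\perp},N_0)\;\oplus\;\omega\,(N_{\x+\be_0},N_0),
\]
where $\x_\perp$ is $\x$ without its $\be_0$-coordinate. The image of $\bar P$ has the same limit as that of $A$. Since $P_\x-\bar P=\bar\rho\,(C_\x-\E C_\x)$, data processing and Fatou's lemma give
\[
\liminf\E\xi^2/\rho^2\ge(1-\omega)\mathcal V(\x_\perp)+\omega\mathcal V(\x+\be_0).
\]
As $d\to\infty$, we have $\mathcal V(\x_\perp)\to\frac34(e^u-1)$ and
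\begin{align*}
\mathcal V(\x+\be_0)&\to\tfrac14e^{4u}+\tfrac34e^{2u}-\big(\tfrac1{16}e^{4u}+\tfrac6{16}e^{2u}+\tfrac9{16}e^u\big)\\
&=\tfrac34\cdot\frac{e^{4u}-1}4+\tfrac3{16}(2e^u-1)(e^u-1).
\end{align*}
The last term is positive, so the limiting bound on $T\,\E\xi^2$ is at least $\frac34\mu^2$.

\item \textbf{Part (c).} Give each example two vectors per step, and include the announcement in $z$. If no truncation is announced, the query reads the instance used for $\omega=0$. Otherwise it reads the instance used for $\omega=1$. The conditional inclusion probabilities are $(1-w)p/(1-w')$ and $B/n$, and both are $(1+o(1))\rho$ by \eqref{eq:binom}. The moments of $\xi$ are averages over the two announcements. So $\E\xi^4=O(\rho^4)$, and $\E\xi^2/\rho^2\to(1-\omega)(1-1/d)(e^u-1)+\omega(e^{4u}-1)/4$. \qedhere
\end{itemize}
\end{proof}

\mypar{Tightness of the bound} For $\omega>0$, the term $e^{4u}$ survives every choice of counterfactual. So the doubled sensitivity belongs to the actual run, and only its coefficient can be improved. For $p=1$ the best coefficient is exactly $1/4$. We do not determine the limit in (b), and we claim no optimality outside the central limit regime.

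\subsection{Zero-Out Adjacency}\label{sec:zo}

We now return to the unmodified mechanism $\M$. Let
\[
Z(q)=\big((1-q)N_0+qN_2,\;(1-q)N_0+qN_1\big).
\]
The zero-out pair proved in \cite{Gan} has $N_{-1}$ in place of $N_1$. That paper names $Z(q)$ as one of two conjectured extremal pairs that might give near-tight accounting. In the second-order sense, $Z(q)$ alone suffices.

\begin{theorem}\label{thm:zo}
Under the zero-out adjacency, $(1-w)\,G(p,1)\oplus w\,Z(q)$ second-order dominates $\M$.
\end{theorem}

\begin{proof}
Apply $(\star)$ to both datasets. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:thales}(b), it suffices to show that $Z(q)$ second-order dominates $A=(1-q)N_\y+qN_\x$ and $A'=(1-q)N_\y+qN_0$ for all $\x,\y\in\Ball$. By appending a coordinate as before, in each direction we may assume $\|\x\|=\|\y\|=1$. Fix $\psi\in\mathcal C$.

\mypar{Forward direction} Under $N_0$, let $X=N_\x/N_0$, $Y=N_\y/N_0$ and $R=(1-q)Y+q$. Then $I_\psi(A-A',A')=\E[R\,\psi(q(X-1)/R)]$. The vector $(\log X,\log Y)$ is Gaussian, with fixed marginals and covariance $\kappa=u\langle\x,\y\rangle\in[-u,u]$. By Gaussian interpolation \cite{Pri}, the derivative in $\kappa$ is the expected mixed partial derivative in $\log X$ and $\log Y$. With $g(Y)=Y/R^2$, it equals
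\[
-q^2(1-q)\,\E\big[g(Y)X(X-1)\,\psi''(q(X-1)/R)\big]\le-q^2(1-q)\,\psi''(0)\,\E\big[g(Y)(X^2-X)\big].
\]
The inequality holds because $\psi''$ is nondecreasing. Tilting the Gaussian by $X^2$ and by $X$ gives
\[
\E[g(Y)(X^2-X)]=e^u\,\E g(e^{2\kappa}Y)-\E g(e^{\kappa}Y).
\]
This is nonnegative, since $|d\log g/d\log Y|\le1$ and $|\kappa|\le u$. So $I_\psi(A-A',A')$ is largest at $\y=-\x$, where $(A,A')$ is equivalent to $Z(q)$.

\mypar{Reverse direction} If $\|\y-\x\|\le1$, translating by $-\x$ turns $(A',A)$ into an instance of the forward direction. Otherwise $\y$ is closer to $0$ than to $\x$, and we use a reflection argument like that of \cite{MTZ}.

Match each point $\z$ that is closer to $\x$ than to $0$ with its mirror image $\z'$ in the hyperplane bisecting $0$ and $\x$. Put $\Delta=A(\z)-A'(\z)=A'(\z')-A(\z')\ge0$, and let $b=A'(\z)$ and $b'=A(\z')$. Then $b'-b=(1-q)(N_\y(\z')-N_\y(\z))\ge0$. The two points contribute $F(b)-F(b')$ to $I_\psi(A-A',A')-I_\psi(A'-A,A)$, where
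\[
F(b)=b\,\psi\Big(\frac\Delta b\Big)-(b+\Delta)\,\psi\Big(\frac{-\Delta}{b+\Delta}\Big).
\]
Since $\psi''$ is nonnegative and nondecreasing,
\[
F'(b)=\int_0^{\Delta/(b+\Delta)}v\,\psi''(-v)\,dv-\int_0^{\Delta/b}v\,\psi''(v)\,dv\le0 .
\]
So every contribution is nonnegative, and the reverse direction is bounded by the forward one.
\end{proof}

\mypar{Tightness of the bound} For $p=1$, the datasets $\{1,-1,\dots,-1\}$ and $\{0,-1,\dots,-1\}$ realize $Z(q)$. Theorem~\ref{thm:zo} then gives the exact worst-case zero-out R\'enyi DP of $T$ steps, for all $T$ and all $\alpha\ge2$. In regime (I), Lemma~\ref{lem:upper} and \eqref{eq:clt} give the exact limit $\mu^2=\tau\int(N_2-N_1)^2/N_0=\tau(e^{4u}-2e^{2u}+e^u)$. The same computation with $N_{-1}$ gives the first row of Table~\ref{tab}. As $\sigma\to\infty$, the two values are asymptotic to $\tau u$ and $9\tau u$.

The zero vector is nevertheless a suboptimal substitute for every $\sigma$ in regime (I), because
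\[
e^{4u}-2e^{2u}+e^u-\tfrac14(e^{4u}-1)=\tfrac14(e^u-1)^2(3e^{2u}+6e^u+1)>0 .
\]

\subsection{Implementation of PLD Accounting}

For R\'enyi accounting at orders $\alpha\ge2$, Theorem~\ref{thm:ar} only requires replacing $q$ by $q/2$ in the pair of \cite{Gan}. For PLD accounting, compute the PLD of the $T$-fold product $(P,Q)$ of our pair as usual. If $\ell$ is distributed according to this PLD, then
\[
H_c^{(2)}(P\|Q)=\E\big[e^{\ell}(1-ce^{-\ell})_+^2\big],
\]
and \eqref{eq:convert} gives $\delta$ after a one-dimensional search over $c$. The integrand is unbounded, so the upper tail of the PLD cannot be discarded. For any $\alpha>2$, the part with $\ell>\ell_0$ is at most $e^{-(\alpha-2)\ell_0}\,\E_Q(P/Q)^\alpha$.

The conversion is cheap when the privacy curve falls quickly. Suppose $\lambda\ge2$ and $H_b(P\|Q)\le\delta\cdot(a/b)^\lambda$ for all $b\ge a(1-1/\lambda)$. Taking $c=a(1-1/\lambda)$ in \eqref{eq:convert} gives the bound $\frac12(1-1/\lambda)^{-\lambda}\delta\le2\delta$. When the curve falls slowly, as it does for small $\sigma$, the conversion can cost more than the halved rate saves. The bound of \cite{Gan} and ours describe the same run on $n$ examples, so one may report whichever is smaller, together with the counterfactual that it uses.

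\end{document}
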